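# Optimal importance weights under differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract** A data owner can describe a private dataset by publishing one weight for each record of a public dataset. This paper determines how accurately such weights can answer a query that the owner does not know in advance. Suppose that there are $n$ private records and about $m$ public records in $d$ dimensions, and that the density ratio is log-linear and bounded above and below. We give an $\epsilon$-differentially private mechanism whose mean squared error on each bounded query is
$$O\Big(\frac1n+\frac1m\Big)+\tilde O\Big(\frac{d^2}{n^2}+\frac{d^2}{m^2}+\frac{d}{n^2\epsilon^2}\Big).$$
The sampling term and the privacy term are each smaller by a factor of about $d$ than in the asymptotic variance bound of Ji and Elkan. The new bound includes bias, holds at every sample size, and needs no assumption on the distribution of the features. If weights must be nonnegative, the last term becomes $d^2/(n\epsilon)^2$. Lower bounds show that every term is necessary in both cases.

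**Keywords** Differential privacy · Importance weighting · Public data · Minimax rates

## 1 Introduction

A disease registry holds records that it may not share. Some volunteers have made their own records public, but volunteers are not typical patients, so averages over them are misleading. Elkan (2010) and Ji and Elkan (2013) proposed that the registry attach a privately computed weight to each public record, so that weighted averages imitate averages over its own population. The weights are released once, before anyone has said what they want to know. How accurate can they be?

Ji and Elkan obtain weights from logistic regression with regularization strength $\lambda$. Their main theorem bounds the asymptotic variance of an answer by
$$\|\alpha\|^2\Big(\frac{d}{n\lambda^2}+\frac{d(d+1)}{(n\lambda\epsilon)^2}\Big),\tag{1}$$
where $\alpha$ measures the covariance between the query and the features. There is also a bias, which does not vanish for fixed $\lambda$.

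We replace (1) by a bound on the total error that is optimal up to lower-order factors. For root mean squared error $\tau$, the bound (1) asks for about $d/\tau^2+d/(\tau\epsilon)$ private records, even if $\lambda$ and $\|\alpha\|$ are constants and bias is ignored. The mechanism below needs
$$O(1/\tau^2)+\tilde O\big(d/\tau+\sqrt d/(\tau\epsilon)\big).$$
The result is about statistical accuracy. We do not claim that the mechanism is computationally efficient.

## 2 Framework and related research

Two datasets are neighbors if one is obtained from the other by inserting, deleting or replacing a record. A mechanism is $\epsilon$-differentially private if passing to a neighbor changes the probability of any set of outputs by a factor of at most $e^\epsilon$ (Dwork et al. 2006). We take $0<\epsilon\le1$.

The private dataset $D$ consists of $n$ independent records from a distribution $P$ on $\mathbb R^d$. The number $n$ is a public parameter. The public dataset $E$ consists of $2m$ independent records from $Q$, independent of $D$, and is split into halves $E_1$ and $E_2$. Both distributions are unknown. The model is that, for a known constant $B\ge2$,
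$$w(x)=\frac{dP}{dQ}(x)=e^{\beta_0+\beta^Tx},\qquad \frac1B\le w\le B\quad Q\text{-almost surely}.\tag{2}$$
In the setting of Ji and Elkan, where records lie in $[0,1]^d$, every well-specified pair $P,Q$ satisfies (2) for some $B$. Here $Q$ is arbitrary, and it need not even have a mean.

A query is a measurable function $b:\mathbb R^d\to[-1,1]$, and its true answer is $Pb=\int b\,dP$. A weighting mechanism publishes numbers $W_y$ for $y\in E$, which give the answer $W(b)=\sum_{y\in E}W_y\,b(y)$. The *risk* of the mechanism is the supremum of $\mathbb E(W(b)-Pb)^2$ over all queries and all pairs satisfying (2). Thus a query may depend on $P$ and $Q$, but not on the samples or the published weights.

We write
$$\nu=\frac1n+\frac1m,\qquad p=d+1,\qquad N=n+2m+p,\qquad L=\log N.$$
The symbols $\lesssim$ and $O(\cdot)$ hide factors that depend only on $B$, and $\tilde O(\cdot)$ also hides powers of $L$.

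The closest successor to the work of Ji and Elkan is that of Ghalebikesabi et al. (2022). They correct the bias caused by noise in the regression coefficients, while the regularization bias and the noise scale proportional to $1/\lambda$ remain. They also try adding noise to the weights themselves, and find that it increases variance more. We show that noise on the weights, suitably scaled, is the better choice.

Other methods use public or synthetic records to answer a family of queries that is specified beforehand (Bassily et al. 2020; Liu et al. 2021; Boedihardjo et al. 2021; Wang et al. 2023). One can avoid fixing the queries by learning the whole distribution privately, with public data (Ben-David et al. 2023) or within an exponential family (Zampetakis and Zhou 2025). However, a guarantee that passes through total variation distance has squared error at least of order $d/n$, even without privacy. Smith (2008) shows that privacy is asymptotically free in a fixed regular model, which leaves open the joint dependence on $d$, $n$ and $\epsilon$.

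For $d$ fixed linear queries on a finite universe, error $\sqrt d/(n\epsilon)$ per query is possible with $\epsilon$-differential privacy, up to factors that grow with the logarithm of the universe size (Hardt and Talwar 2010; Nikolov 2023). Our universe is infinite and our statistic is nonlinear, and we let the public records stand in for the universe. Abowd et al. (2021) showed that nonnegative weights can cost accuracy for counting queries. Theorems 2 and 3 determine that cost in the present model.

## 3 Layered weighting mechanism

The mechanism has three ingredients.

The first is a partition of the record space. Let $\rho=N^{-4}$. For a feature map $\phi$ and a set $S$, define
$$\Sigma(S)=\rho I+\int_S\phi\phi^T\,dQ.$$
Call $S$ *$h$-balanced* if $\phi(x)^T\Sigma(S)^{-1}\phi(x)\le h$ for all $x\in S$. In such a set no record has large leverage. Dunagan and Vempala (2004) showed that repeatedly removing outliers leaves a large balanced set, and Brown et al. (2023) used largest balanced subsets of a dataset for private estimation. We need sets that are balanced for the unknown $Q$ and are learned from only $\tilde O(h)$ samples. Put
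$$H=5pL,\qquad h_k=6\cdot2^kH,\qquad \pi_k=2^{1-k},$$
and let $K$ be the largest integer with $h_K\nu L^5\le c_0$, where $c_0$ is a small absolute constant. Appendix B constructs from $E_1$ affine coordinates $\phi$ and disjoint *layers* $S_1,\dots,S_K$. With high probability $S_k$ is $h_k$-balanced and has mass at most $\pi_k$, and little mass is left over.

The second ingredient is calibration (Deville and Särndal 1992; Hainmueller 2012), done separately in each layer. Let $g(v)=e^v$ for $|v|\le\log B$, continued along its tangent lines outside this interval. Then $1/B\le g'\le B$, and $g'$ is $B$-Lipschitz. For a vector $t$, let $\theta_k(t)$ solve
$$\frac1m\sum_{y\in E_2\cap S_k}g\big(\theta^T\phi(y)\big)\phi(y)+\rho\theta=t.\tag{3}$$
The left side is the gradient of a strongly convex function, so the solution is unique and continuous in $t$. The private data supply the right sides. Define
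$$a(x)=\frac1n\big(\phi(x)1_{S_k}(x)\big)_{k\le K},\qquad T(D)=\sum_{x\in D}a(x).$$

The third ingredient is the noise. We would like to release a continuous function $F(T(D))$ plus standard Gaussian noise, but that is not $\epsilon$-differentially private. Let $\mathcal N_t$ be the density of $N(F(t),I)$, let $\mathcal C$ be the convex hull of $\{a(y):y\in E_2\}$, and let $\gamma=\epsilon/4$. Treating datasets as multisets, put $\operatorname{dist}(D,D')=\max(|D\setminus D'|,|D'\setminus D|)$ and
$$\ell_{D'}(z)=\min_{A\subseteq D'}\ \max_{u\in|A|\mathcal C}\ e^{\gamma|A|}\,\mathcal N_{T(D'\setminus A)+u}(z),\tag{4}$$
$$q_D(z)=\sup_{|D'|=n}e^{-2\gamma\operatorname{dist}(D,D')}\,\ell_{D'}(z).\tag{5}$$
Equation (5) is the likelihood envelope of Fitzsimons (2026), which is related to the extension theorem of Borgs et al. (2018). The new step is (4). It credits a dataset with likelihood only to the extent that each of its subsets could be replaced by a mixture of public records. We will see that this makes $q_D$ almost exactly Gaussian.

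> **Algorithm 1** Layered importance weighting
>
> **Require:** Datasets $D$ and $E$, parameters $n,\epsilon,B$, and a choice of signed or nonnegative weights.
>
> **Ensure:** A weight $W_y$ for each $y\in E$. Weights not assigned below are zero.
>
> 1. If $K<1$, output uniform weights. Otherwise construct $\phi$ and $S_1,\dots,S_K$ from $E_1$ as in Lemma 3.
> 2. With a large constant $C_B$ depending only on $B$, set
> $$\sigma_k^2=C_Bh_kL\big((n\epsilon)^{-2}+m^{-2}\big),\qquad \hat\Sigma_k=\rho I+\frac1m\sum_{y\in E_2\cap S_k}\phi(y)\phi(y)^T.$$
> 3. For signed weights, let $F(t)$ have one coordinate $g(\theta_k(t_k)^T\phi(y))/(\sigma_k\sqrt m)$ for each $k$ and each $y\in E_2\cap S_k$. For nonnegative weights, let $F(t)=(\hat\Sigma_k^{-1/2}t_k/\sigma_k)_{k\le K}$.
> 4. Draw $z$ with density proportional to $q_D$.
> 5. For signed weights, output $W_y=\sigma_kz_y/\sqrt m$ for $y\in E_2\cap S_k$, unless $\sum_y|W_y|>N$, in which case output zeros.
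> 6. For nonnegative weights, let $\tilde t_k=\sigma_k\hat\Sigma_k^{1/2}z_k$. Output the numbers $\max\{0,g(\theta_k(\tilde t_k)^T\phi(y))\}$ for $y\in E_2\cap S_k$, normalized to have total one over all layers. If they all vanish, output uniform weights.

The two versions differ in whether noise enters after or before calibration. Privacy does not rely on (2) or on any other assumption about the data.

**Theorem 1** *For every $E$, both versions of Algorithm 1 are $\epsilon$-differentially private in $D$.*

*Proof* See Appendix A. □

## 4 Analysis

The main result bounds bias and variance together.

**Theorem 2** *Suppose that (2) holds, and let $b$ be any query.*

*(a) With signed weights,*
$$\mathbb E\big(W(b)-Pb\big)^2\lesssim\nu+L^{12}d^2\nu^2+L^3\frac{d}{(n\epsilon)^2}.$$

*(b) With nonnegative weights,*
$$\mathbb E\big(W(b)-Pb\big)^2\lesssim\nu+L^{12}d^2\nu^2+L^4\frac{d^2}{(n\epsilon)^2}.$$

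*(c) Suppose, instead of (2), only that $dP/dQ\le B$. With signed weights, the variance of $W(b)$ given $E$ and the coins of Step 1 has expectation bounded as in (a).*

*Proof* See Appendices B, C and D. □

The term $\nu$ contains neither $d$ nor a logarithm. It has the same order as the error of averaging $b$ over $D$ directly, plus the error of weighting $E$ by the true ratio $w$. Once $n$ and $m$ exceed $\tilde O(d^2)$ and $n$ exceeds $\tilde O(d/\epsilon^2)$, privacy and ignorance of the query together cost only a constant factor.

The term $d^2\nu^2$ comes from the curvature of the model and from regions too rare to be sampled well. The privacy term in (a) becomes more important than $d^2/n^2$ when $\epsilon$ is below about $d^{-1/2}$. No regularization strength, norm of $\beta$ or condition number appears anywhere. Part (c) is the direct counterpart of (1), which also treats $E$ as fixed and allows the log-linear model to be wrong.

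The next theorem shows that no weighting mechanism is substantially better.

**Theorem 3** *There is an absolute constant $c>0$ such that the risk $\mathcal R$ of every $\epsilon$-differentially private weighting mechanism satisfies*
$$\mathcal R\ge c\min\Big\{1,\ \nu+\frac d{(n\epsilon)^2}\Big\}\qquad\text{and}\qquad\mathcal R\ge c\,d^{-o(1)}\min\{1,\ d^2\nu^2\},$$
*where $o(1)\to0$ as $d\to\infty$, uniformly in $n,m,\epsilon$. If the weights are always nonnegative, then*
$$\mathcal R\ge c\min\Big\{1,\ \nu+d^2\nu^2+\frac{d^2}{(n\epsilon)^2}\Big\}.$$

*Proof* See Appendix E. □

Thus Theorem 2(b) is optimal up to logarithmic factors. So is Theorem 2(a), except for a factor $d^{o(1)}$ in its middle term.

## 5 Discussion

The theorems give the owner a choice. Nonnegative weights form a probability distribution, which any learning algorithm can use. Signed weights reduce the squared error due to privacy by a factor of about $d$, and no nonnegative mechanism can match them.

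There are three limitations. The constants grow with $B$, and we have not optimized this dependence or the powers of $L$. The guarantee is for each query separately, so it does not cover a query chosen after inspecting the weights. Finally, we know of no efficient way to carry out Step 4, and we report no experiments. Whether the same rates can be attained in polynomial time is open.

## Appendix A: Proof of privacy

*Proof of Theorem 1* Only Step 4 uses $D$. Each $\ell_{D'}$ is positive and continuous, so $q_D$ is positive and lower semicontinuous. Taking $A=\emptyset$ in (4) gives $\ell_{D'}\le\mathcal N_{T(D')}$. The map $a$ is bounded by the construction in Lemma 3, and $F$ is continuous, so these Gaussians have bounded means. Hence $0<\int q_D<\infty$.

Passing from $D$ to a neighbor changes every $\operatorname{dist}(D,D')$ by at most one. It therefore changes $q_D(z)$ and $\int q_D$ by factors of at most $e^{2\gamma}$, and their ratio by a factor of at most $e^{4\gamma}=e^\epsilon$. □

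## Appendix B: Construction of the layers

In Lemmas 1 and 2, all sets lie in a region where $\phi$ has at most $p$ coordinates, each in $[-1,1]$. By the inequality between arithmetic and geometric means,
$$0\le\log\det\Sigma(S)-\log\det(\rho I)\le p\log(1+1/\rho)\le H.\tag{6}$$
The first lemma is a version of the outlier removal argument of Dunagan and Vempala (2004).

**Lemma 1** *Every set $U$ has a largest $h$-balanced subset $\operatorname{core}_h(U)$, and $Q(U\setminus\operatorname{core}_h(U))\le H/h$.*

*Proof* Let $V_0=U$ and $V_{i+1}=\{x\in V_i:\phi(x)^T\Sigma(V_i)^{-1}\phi(x)\le h\}$. By induction, every $h$-balanced subset of $U$ lies in every $V_i$. The intersection of the $V_i$ is $h$-balanced by continuity. Concavity of $\log\det$ gives
$$\log\det\Sigma(V_i)-\log\det\Sigma(V_{i+1})\ge\int_{V_i\setminus V_{i+1}}\phi^T\Sigma(V_i)^{-1}\phi\,dQ\ge h\,Q(V_i\setminus V_{i+1}).$$
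Sum over $i$ and use (6). □

Given a fresh batch of $m_0$ public records, define $\hat\Sigma$ and $\widehat{\operatorname{core}}$ by using their empirical distribution in place of $Q$. We use the following case of the matrix Bernstein inequality (Tropp 2012). Let $S$ and $\Gamma\succeq\Sigma(S)$ be fixed, with $\phi^T\Gamma^{-1}\phi\le2h$ on $S$, and let $\eta\le1$. Then
$$-\eta\Gamma\preceq\hat\Sigma(S)-\Sigma(S)\preceq\eta\Gamma\quad\text{with probability at least }1-2p\,e^{-m_0\eta^2/(6h)}.\tag{7}$$
Set $J=\lceil20L\rceil$ and $\eta=1/(10J)$.

**Lemma 2** *Fix $U$ and $h\ge1$. If $m_0\ge ChL^3$ for a large absolute constant $C$, then with probability $1-O(N^{-6})$,*
$$\operatorname{core}_h(U)\subseteq\widehat{\operatorname{core}}_{e^{2\eta}h}(U)\subseteq\operatorname{core}_{e^{5\eta}h}(U).$$

*Proof* Apply (7) to $S=\operatorname{core}_h(U)$ and $\Gamma=\Sigma(S)$. It gives $\hat\Sigma(S)\succeq e^{-2\eta}\Sigma(S)$, which proves the first inclusion.

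For the second inclusion, define the nonrandom sequences
$$\Gamma_0=4pI,\qquad V_i=\{x\in U:\phi^T\Gamma_i^{-1}\phi\le e^{2\eta}h\},\qquad\Gamma_{i+1}=\Sigma(V_i)+\eta\Gamma_i.$$
Then $V_0=U$ and $\Gamma_1\preceq\Gamma_0$, so both sequences decrease by induction. Since $\Gamma_i\succeq\rho I$, comparing determinants yields an index $i_*\le p\log(4p/\rho)/\eta$ with $\Gamma_{i_*+1}\succeq(1-\eta)\Gamma_{i_*}$. At this index
$$\Sigma(V_{i_*})\succeq(1-2\eta)\Gamma_{i_*}\succeq e^{-3\eta}\Gamma_{i_*},$$
so $V_{i_*}$ is $e^{5\eta}h$-balanced.

By (7) and a union bound, $\hat\Sigma(V_i)\preceq\Gamma_{i+1}$ for all $i\le i_*$ with the stated probability. Let $\hat S$ be the empirical core. If $\hat S\subseteq V_i$, then $\hat\Sigma(\hat S)\preceq\Gamma_{i+1}$, and empirical balance gives $\hat S\subseteq V_{i+1}$. Hence $\hat S\subseteq V_{i_*}$. □

A set lying between two balanced sets need not be balanced. The next proof closes the gap between them by random bisection.

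**Lemma 3** *Let $K\ge1$. From $E_1$ and independent coins one can construct a map $\phi$ and disjoint sets $S_1,\dots,S_K$, on which $\phi$ has at most $p$ coordinates, each in $[-1,1]$. For every $Q$, with probability $1-O(N^{-5})$, each $S_k$ is $h_k$-balanced, $Q(S_k)\le\pi_k$, and*
$$Q\Big(\mathbb R^d\setminus\bigcup_kS_k\Big)\lesssim L^6p\nu.$$
*Under (2), almost surely $\log w=\theta_*^T\phi$ on the layers, with $\|\theta_*\|\le\sqrt p\log B$.*

*Proof* We have $K\lesssim L$. Divide $E_1$ into $KJ+1$ batches of size $m_0\gtrsim m/L^2\ge h_KL^3/c_0$.

Among the vectors $(1,y)$ of the first batch, choose a basis $(1,y_1),\dots,(1,y_r)$ of their span that has maximal volume. This is a barycentric spanner (Awerbuch and Kleinberg 2008). Let $\Omega$ be the set of $x$ such that $(1,x)=\sum_l\phi_l(x)(1,y_l)$ with all $|\phi_l(x)|\le1$. This defines $\phi$, and the last claim holds with $\theta_{*,l}=\log w(y_l)$.

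By Cramer's rule $\Omega$ contains the whole batch. Fix a choice of at most $p$ indices. The probability that the region they define contains the other records but misses mass more than $q$ is at most $e^{-q(m_0-p)}$. There are at most $N^p$ choices, so $Q(\Omega^c)\lesssim pL/m_0$ with probability $1-N^{-6}$.

To construct $S_k$, let $U_0=\Omega\setminus(S_1\cup\dots\cup S_{k-1})$ and $h=2^kH$. In round $j=1,\dots,J$, toss a fair coin to choose
$$\tilde h\in\{e^{10\eta(j-1)}h,\ e^{10\eta(j-1)+5\eta}h\},$$
and use a fresh batch to form $U_j=\widehat{\operatorname{core}}_{e^{2\eta}\tilde h}(U_{j-1})$. Output $S_k=U_J$.

For the analysis, put $I_j=\operatorname{core}_{\tilde h}(U_{j-1})$ and $O_j=\operatorname{core}_{e^{5\eta}\tilde h}(U_{j-1})$, with $I_0=\operatorname{core}_h(U_0)$ and $O_0=U_0$. If Lemma 2 succeeds in round $j$, then $I_j\subseteq U_j\subseteq O_j$. Let
$$\operatorname{gap}_j=\log\det\Sigma(O_j)-\log\det\Sigma(I_j)$$
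if the first $j$ rounds succeed, and let it be zero otherwise.

Suppose that the first $j-1$ rounds succeed. The cores of $U_{j-1}$ at the three thresholds $e^{10\eta(j-1)+5\eta i}h$, for $i=0,1,2$, are nested. They contain $I_{j-1}$, which is a subset of $U_{j-1}$ balanced at the smallest of these thresholds, and they lie in $O_{j-1}$. The coin selects one of the two consecutive pairs as $(I_j,O_j)$. Therefore $\mathbb E\operatorname{gap}_j\le\frac12\mathbb E\operatorname{gap}_{j-1}$, and $\mathbb E\operatorname{gap}_J\le2^{-J}H$ by (6).

By Markov's inequality and a union bound, with probability $1-O(N^{-5})$ all rounds succeed and $\operatorname{gap}_J\le\log2$ in every layer. Then $\Sigma(O_J)\preceq2\Sigma(I_J)\preceq2\Sigma(S_k)$. Since $O_J\supseteq S_k$ is $eh$-balanced, $S_k$ is $6h$-balanced.

Finally $S_k\supseteq I_0$, so by Lemma 1 the part of $\Omega$ left after $k$ layers has mass at most $2^{-k}$. This gives $Q(S_k)\le\pi_k$. Maximality of $K$ gives $2^{-K}\lesssim L^6p\nu$. □

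## Appendix C: Distribution of the noise

In this appendix $a$ is any fixed map into the unit ball of a Euclidean space, and $T$, $\mathcal C$ and $q_D$ are defined from it as in Sect. 3. The first lemma says that every set of private records can be imitated by public ones. It uses the perceptron as a compression scheme, following Graepel et al. (2000).

**Lemma 4** *Suppose that $dP/dQ\le B$. There is $\kappa\lesssim(1+n/m)L$ such that, with probability at least $1-N^{-5}$, every $A\subseteq D$ has some $u\in|A|\mathcal C$ with $\|T(A)-u\|^2\le\kappa|A|$.*

*Proof* Let $M(v)=\max_{y\in E_2}v^Ta(y)$. We first show that, for all unit vectors $v$ and all $t>0$,
$$\#\{x\in D:v^Ta(x)\ge M(v)+t\}\le\kappa/(4t^2).\tag{8}$$
Suppose that this set is nonempty. The lifted vectors $(a(x),1)$ have norm at most $\sqrt2$. A hyperplane through the origin separates those of this set from those of $E_2$ with margin $t/(2\sqrt2)$. The perceptron makes at most (norm/margin)$^2$ updates (Novikoff 1962). So a sequence of $j\le16/t^2$ records of $D\cup E_2$ determines a halfspace that contains the set and no record of $E_2$. If $j>m/2$, then (8) follows from $n\le2jn/m$.

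Now fix a sequence of $j\le m/2$ indices, condition on those records, and let $q$ be the $Q$-mass of the halfspace they determine. Put $\lambda=m/(2Bn)$. The probability that the halfspace contains none of the other public records and at least $s$ of the other private records is at most
$$e^{-qm/2}\,(1+\lambda)^{-s}e^{\lambda Bqn}=(1+\lambda)^{-s}.$$
For $s=7(1+1/\lambda)jL$ this is at most $N^{-7j}$. Take a union bound over $j\ge1$ and the at most $N^j$ sequences. The count in (8) is then at most $j+s$, which proves (8).

The distance from $T(A)$ to $|A|\mathcal C$, if positive, equals $\sum_{x\in A}(v^Ta(x)-M(v))$ for some unit vector $v$. By (8) this is at most
$$\int_0^\infty\min\{|A|,\kappa/(4t^2)\}\,dt=\sqrt{\kappa|A|}.\qquad\square$$

We use the dual form of Talagrand's (1996) transport inequality (Bobkov and Götze 1999). For a standard Gaussian vector $Z$ and a Lipschitz function $f$,
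$$\mathbb E\exp\Big(\inf_{z}\big\{f(z)+\tfrac12\|Z-z\|^2\big\}\Big)\le\exp\mathbb Ef(Z).\tag{9}$$
Our use of it follows Vitale's (1996) bound on the Wills functional. For the other standard Gaussian and variance inequalities used below, see Boucheron et al. (2013).

**Lemma 5** *Fix $D$ of size $n$ and $E_2$ satisfying the conclusion of Lemma 4. Let $F$ be $\Delta$-Lipschitz, with $\Delta^2\le c\min\{\gamma^2/L,\gamma/\kappa\}$ for a small absolute constant $c$. Then the density proportional to $q_D$ is within total variation distance $2N^{-5}$ of $\mathcal N_{T(D)}$.*

*Proof* Let $t_0=T(D)$ and $v_t=F(t)-F(t_0)$. Write $z=F(t_0)+Z$ with $Z$ standard Gaussian, so that
$$\mathcal N_t(z)/\mathcal N_{t_0}(z)=\exp\big(Z^Tv_t-\|v_t\|^2/2\big).$$
Let $\mathcal C'$ be the convex hull of the at most $2N$ points $\pm a(x)$ with $x\in D\cup E_2$. Define
$$M_s(Z)=\max_{t\in t_0+2s\mathcal C'}Z^Tv_t,\qquad f(Z)=\max_{0\le s\le n}\big(M_s(Z)-\gamma s/2\big)\ge0.$$
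The Sudakov–Fernique inequality gives $\mathbb EM_s\le2s\Delta\sqrt{2\log(2N)}\le\gamma s/4$. Also $M_s$ is $2s\Delta$-Lipschitz. By Gaussian concentration, for $s\ge1$ and $r\ge0$,
$$\Pr(M_s>\gamma s/2+r)\le e^{-\gamma^2/(128\Delta^2)}\,e^{-r^2/(8s^2\Delta^2)}.$$
The first factor is at most $N^{-10}$. Summing over $s$, and integrating over $r$, gives $\Pr(f(Z)>0)\le N^{-5}$ and $\mathbb Ef(Z)\le N^{-5}$.

*Lower bound on $q_D$.* Suppose that $f(-Z)=0$. For $A\subseteq D$ of size $s$, take $u$ from Lemma 4 and let $t=t_0-T(A)+u\in t_0+2s\mathcal C'$. Then $Z^Tv_t\ge-\gamma s/2$ and $\|v_t\|^2\le\Delta^2\kappa s\le\gamma s$. So $e^{\gamma s}\mathcal N_t(z)\ge\mathcal N_{t_0}(z)$. Hence $q_D\ge\ell_D\ge\mathcal N_{t_0}$ on a set of $\mathcal N_{t_0}$-probability at least $1-N^{-5}$.

*Upper bound on $\int q_D$.* Let $D'$ have size $n$ and distance $s$ from $D$. In (4) choose $A=D'\setminus D$. Each resulting point $T(D'\setminus A)+u=t_0-T(D\setminus D')+u$ lies in $t_0+2s\mathcal C'$. Thus
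$$\log\frac{q_D(z)}{\mathcal N_{t_0}(z)}\le\max_{0\le s\le n}\ \max_{t\in t_0+2s\mathcal C'}\big(Z^Tv_t-\|v_t\|^2/2-\gamma s\big).$$
For every $z'$ we have $Z^Tv_t-\|v_t\|^2/2\le z'^Tv_t+\|Z-z'\|^2/2$. So the right side is at most $\inf_{z'}\{f(z')+\|Z-z'\|^2/2\}$, and (9) gives $\int q_D\le\exp(N^{-5})$.

The normalized density is therefore at least $\exp(-N^{-5})\mathcal N_{t_0}$ on a set of probability at least $1-N^{-5}$. □

## Appendix D: Error of estimates

**Lemma 6** *Let $\xi_i$ be independent random vectors with $\|\xi_i\|\le s$, let $Z\sim N(0,s^2I)$ be independent of them, and let $f$ be 1-Lipschitz. Then*
$$\operatorname{Var}f\Big(\sum_i\xi_i+Z\Big)\le s^2+2\sum_i\|\mathbb E\xi_i\xi_i^T\|_{\rm op}.$$

*Proof* Let $\bar f(t)=\mathbb Ef(t+Z)$, which is an entire function. Parseval's identity for Hermite polynomials and the Gaussian Poincaré inequality give
$$\sum_{j\ge1}\frac{s^{2j}}{j!}\|\nabla^j\bar f(t)\|_F^2=\operatorname{Var}f(t+Z)\le s^2.$$
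Every fixed tensor $A$ of order $j$ satisfies $\mathbb E\langle A,\xi_i^{\otimes j}\rangle^2\le s^{2j-2}\|\mathbb E\xi_i\xi_i^T\|_{\rm op}\|A\|_F^2$. By the Taylor expansion and the Cauchy–Schwarz inequality,
$$\mathbb E\big(\bar f(t+\xi_i)-\bar f(t)\big)^2\le(e-1)\sum_{j\ge1}\frac{\mathbb E\langle\nabla^j\bar f(t),\xi_i^{\otimes j}\rangle^2}{j!}\le2\|\mathbb E\xi_i\xi_i^T\|_{\rm op}.$$
The Efron–Stein inequality bounds $\operatorname{Var}\bar f(\sum_i\xi_i)$ by the sum of these quantities. The variance given the $\xi_i$ adds at most $s^2$. □

From now on, condition on an outcome of Step 1 for which Lemma 3 holds. Let $\hat Q$ be the empirical distribution of $E_2$, and let $\Sigma_k=\Sigma(S_k)$. Let $\mathcal G$ be the event that
$$\tfrac12\Sigma_k\preceq\hat\Sigma_k\preceq2\Sigma_k\quad\text{and}\quad\hat Q(S_k)\le2\pi_k\qquad\text{for all }k.$$
By (7) and the Chernoff bound, $\mathcal G$ has probability $1-O(N^{-5})$. Write $\|X\|_{\mathcal G}=(\mathbb E1_{\mathcal G}\|X\|^2)^{1/2}$.

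Fix a layer and drop the index $k$. We will often use
$$h\nu\le1,\qquad \pi h=12H\ge p.$$
Let $\psi=\Sigma^{-1/2}\phi1_S$ and $\Lambda=\rho\Sigma^{-1}$, and change the coordinates of $\theta$ and $t$ to match. Then $\|\psi\|^2\le h$ and $Q[\psi\psi^T]+\Lambda=I$. Put
$$g_\theta=g(\theta^T\psi),\qquad G(\theta)=Q[\psi g_\theta]+\Lambda\theta,\qquad\hat G(\theta)=\hat Q[\psi g_\theta]+\Lambda\theta.$$
Equation (3) reads $\hat G(\theta)=t$, and the private statistic is $T=\frac1n\sum_{x\in D}\psi(x)$.

Since $g'\ge1/B$, the map $G^{-1}$ is $B$-Lipschitz, and on $\mathcal G$ the map $\hat G^{-1}$ is $2B$-Lipschitz. Consequently, on $\mathcal G$,
$$t\mapsto g_{\hat G^{-1}(t)}\ \text{ is $O(1)$-Lipschitz into $L^2(\hat Q)$ and $O(\sqrt\pi)$-Lipschitz into $L^1(\hat Q)$.}\tag{10}$$

**Lemma 7** *Assume (2), and let $\hat\theta=\hat G^{-1}(T)$. Then for every query $b$,*
$$\big\|\hat Q[1_Sb\,g_{\hat\theta}]-P[1_Sb]\big\|_{\mathcal G}\lesssim\sqrt{\pi\nu}+H\nu,\qquad\big\|\hat Q[\max(0,-g_{\hat\theta})]\big\|_{\mathcal G}\lesssim p\nu.$$

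*Proof* By Lemma 3, $w=g_{\theta_*}$ almost everywhere on $S$, and $\|\Lambda\theta_*\|\le\sqrt{\rho p}\log B\lesssim\nu$. The vector $V=T-\hat Q[\psi w]$ has mean zero. It is a sum of $n+m$ independent terms of norm at most $s=B\sqrt h\,\nu$, whose second moment matrices have operator norms summing to $O(\nu)$. In particular $\mathbb E\|V\|^2\lesssim p\nu$.

For the analysis only, draw an independent $Z\sim N(0,s^2I)$ and define
$$\theta^\circ=G^{-1}\big(G(\theta_*)+V+Z\big).$$
We show that $\theta^\circ$ is accurate and that $\hat\theta$ is close to it.

*Accuracy of $\theta^\circ$.* By Lemma 6, every 1-Lipschitz function of $\theta^\circ$ has variance $O(\nu)$. Let $\bar\theta=\mathbb E\theta^\circ$ and $\delta(x)=\mathbb Eg_{\theta^\circ}(x)-g_{\bar\theta}(x)$. Since $g'$ is $B$-Lipschitz,
$$|\delta(x)|\le\tfrac B2\operatorname{Var}\big(\psi(x)^T\theta^\circ\big)\lesssim h\nu\,1_S(x).$$
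From $\mathbb EG(\theta^\circ)=G(\theta_*)$ we get $G(\theta_*)-G(\bar\theta)=Q[\psi\delta]$, whose norm is at most $(Q\delta^2)^{1/2}$. Thus $\|\bar\theta-\theta_*\|\lesssim\sqrt\pi\,h\nu$.

The function $f(\theta)=Q[1_Sb\,g_\theta]$ is $B\sqrt\pi$-Lipschitz, and $f(\theta_*)=P[1_Sb]$. So $f(\theta^\circ)$ has variance $O(\pi\nu)$. Its bias is at most $Q|\delta|+|f(\bar\theta)-f(\theta_*)|\lesssim\pi h\nu$. Therefore
$$\|f(\theta^\circ)-P[1_Sb]\|_{\mathcal G}\lesssim\sqrt{\pi\nu}+\pi h\nu.\tag{11}$$

*A remainder bound.* Let $\chi=(\psi,\,1_Sb/\sqrt\pi)$. Then $\|\chi\|^2\le2h$ and $Q[\chi\chi^T]\preceq2I$, and on $\mathcal G$ also $\hat Q[\chi\chi^T]\preceq4I$. We claim that
$$R=(\hat Q-Q)\big[\chi\,(g_{\theta^\circ}-g_{\theta_*})\big]\quad\text{satisfies}\quad\|R\|_{\mathcal G}\lesssim\sqrt\pi\,h\nu.\tag{12}$$
The proof leaves out two records at a time, as in the theory of algorithmic stability (Feldman and Vondrák 2018). Let $y_1,\dots,y_m$ be the records of $E_2$, and put
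$$\zeta_j(\theta)=\chi(y_j)(g_\theta-g_{\theta_*})(y_j)-Q[\chi(g_\theta-g_{\theta_*})],$$
so that $R=\frac1m\sum_j\zeta_j(\theta^\circ)$. For fixed $\theta$ and $\theta'$,
$$\mathbb E\zeta_j(\theta)=0,\qquad\zeta_j(\theta_*)=0,\qquad\mathbb E\|\zeta_j(\theta)-\zeta_j(\theta')\|^2\lesssim h\|\theta-\theta'\|^2.\tag{13}$$
Define $\theta^j$ like $\theta^\circ$, but with the term of $y_j$ deleted from $V$. Define $\theta^{jl}$ by deleting the terms of both $y_j$ and $y_l$.

We have $\|\theta^\circ-\theta^j\|\lesssim\sqrt h\,\nu$, and so $|(g_{\theta^\circ}-g_{\theta^j})(y_j)|\lesssim h\nu1_S(y_j)$. Replace each $\zeta_j(\theta^\circ)$ in $R$ by $\zeta_j(\theta^j)$. On $\mathcal G$, the Cauchy–Schwarz inequality shows that the empirical part changes by $O(\sqrt\pi h\nu)$. The centering part changes by $O(\sqrt h\,\nu)$, which is no larger.

It remains to bound $\mathbb E\|\frac1m\sum_j\zeta_j(\theta^j)\|^2$. By (13), the diagonal terms contribute in total
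$$\lesssim\frac hm\,\mathbb E\|\theta^1-\theta_*\|^2\lesssim\frac hm(p\nu+ps^2)\lesssim hp\nu^2.$$
For $j\ne l$,
$$\mathbb E\langle\zeta_j(\theta^j),\zeta_l(\theta^l)\rangle=\mathbb E\langle\zeta_j(\theta^j)-\zeta_j(\theta^{jl}),\ \zeta_l(\theta^l)-\zeta_l(\theta^{jl})\rangle,$$
because each of the three extra terms vanishes on integrating over $y_j$ or over $y_l$. By (13) this is
$$\lesssim h\,\mathbb E\|\theta^j-\theta^{jl}\|^2\lesssim h\,Q\|\psi\|^2/m^2\le hp\nu^2.$$
Since $p\le\pi h$, the claim (12) follows.

*Comparison of $\hat\theta$ and $\theta^\circ$.* Split $R=(R_\psi,R_b)$ according to the two parts of $\chi$. The definitions give
$$\hat G(\theta^\circ)=T+\Lambda\theta_*+Z+R_\psi.$$
Since $\mathbb E\|Z\|^2\le ps^2\lesssim\pi h^2\nu^2$, we get $\|\hat\theta-\theta^\circ\|_{\mathcal G}\lesssim\sqrt\pi h\nu$. Now
$$\hat Q[1_Sb\,g_{\hat\theta}]-P[1_Sb]=\hat Q[1_Sb(g_{\hat\theta}-g_{\theta^\circ})]+\sqrt\pi R_b+(\hat Q-Q)[1_Sbw]+\big(f(\theta^\circ)-P[1_Sb]\big).$$
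In the norm $\|\cdot\|_{\mathcal G}$, the first two terms are $O(\pi h\nu)$ and the third is $O(\sqrt{\pi\nu})$. The fourth is bounded by (11). This proves the first claim of the lemma.

*The negative part.* If $|v_*|\le\log B$ and $g(v)<0$, then $|v-v_*|>1$. Hence $\max(0,-g(v))\le(v-v_*)^2$ for all $v$. Also $\hat G(\hat\theta)-\hat G(\theta_*)=V-\Lambda\theta_*$. So on $\mathcal G$,
$$\hat Q[\max(0,-g_{\hat\theta})]\lesssim\|\hat\theta-\theta_*\|^2\lesssim\|V\|^2+\nu^2.$$
Expanding the fourth power of a sum of independent centered vectors gives $\mathbb E\|V\|^4\lesssim(p\nu)^2+s^2p\nu\lesssim(p\nu)^2$. □

*Proof of Theorem 2* If $K<1$, then $L^6p\nu\gtrsim1$ and the bounds are trivial. Assume that $K\ge1$.

*Reduction to Gaussian noise.* The function $q_D$ does not change if an invertible linear map is applied to $a$ and $F$ is composed with its inverse. Multiply block $k$ of $a$ by $n\Sigma_k^{-1/2}/\sqrt{h_k}$. The new map takes values in the unit ball, since the layers are disjoint, and it does not depend on $D$ or $E_2$.

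On $\mathcal G$, both versions of $F$ are then $\Delta$-Lipschitz with
$$\Delta^2\lesssim\max_k\frac{h_k}{n^2\sigma_k^2}=\frac1{C_BL(\epsilon^{-2}+n^2/m^2)}.$$
For signed weights this follows from (10), and for nonnegative weights from $\hat\Sigma_k\succeq\Sigma_k/2$. Because $\kappa/\epsilon\lesssim L(\epsilon^{-2}+n^2/m^2)$, Lemmas 4 and 5 apply when $C_B$ is large enough.

Outside an event of probability $O(N^{-5})$, we may therefore assume that Lemma 3 and $\mathcal G$ hold and that $z$ is $F(T(D))$ plus independent standard Gaussian noise. Every answer has magnitude at most $N$, so the exceptional event adds only $O(N^{-3})\lesssim\nu$ to the mean squared error.

Let $X=\sum_k\hat Q[1_{S_k}b\,g_{\hat\theta_k}]$ be the answer without noise. Sum Lemma 7 over the layers, and add the mass outside them. This gives
$$\|X-Pb\|_{\mathcal G}\lesssim\sqrt\nu+KH\nu+L^6p\nu\lesssim\sqrt\nu+L^6d\nu.\tag{14}$$

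*Part (a).* Before the test in Step 5, the answer is $X$ plus centered Gaussian noise. The variance of the noise is at most
$$v=\sum_k2\pi_k\sigma_k^2\lesssim L^3d\big((n\epsilon)^{-2}+m^{-2}\big).$$
To handle the test, apply (10) between $T$ and $\hat G(0)=\hat Q\psi$. Both vectors are $O(1)$ in the norm $\|\cdot\|_{\mathcal G}$, so $\|\hat Q[1_{S_k}|g_{\hat\theta_k}|]\|_{\mathcal G}\lesssim\sqrt{\pi_k}$. Hence $\|\sum_y|W_y|\|_{\mathcal G}^2\lesssim1+mv$ before the test. By Markov's inequality, the weights are set to zero with probability $O(N^{-2}+v)$, and in that case the error is at most one. Together with (14), this proves (a).

*Part (b).* Let $X^+(b)$ be the answer given by the numbers in Step 6 when they are divided by $m$ instead of normalized. In the coordinates of layer $k$ we have $\|\tilde t_k-T_k\|_{\mathcal G}^2\le2p\sigma_k^2$. By (10) and the second claim of Lemma 7,
$$\|X^+(b)-X\|_{\mathcal G}\lesssim\sum_k\big(\sqrt{\pi_kp}\,\sigma_k+p\nu\big)\lesssim L^2d\big((n\epsilon)^{-1}+\nu\big).$$
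Normalization changes the answer by at most $|X^+(1)-1|$, which is the error of $X^+$ on the constant query. Together with (14), this proves (b).

*Part (c).* The reduction to Gaussian noise, the bound (10) and the treatment of Step 5 used only $dP/dQ\le B$. Fix $E_2$ in $\mathcal G$. The $k$th term of $X$ is an $O(\sqrt{\pi_k})$-Lipschitz function of $T_k$. Apply Lemma 6 with $s=\sqrt{h_k}/n$, and then remove $Z$ at a cost of $O(\sqrt{\pi_kp}\,s)$ in standard deviation. The $k$th term has conditional standard deviation $O(\sqrt{\pi_k/n}+H/n)$. So $X$ has conditional variance $O(1/n+L^4d^2/n^2)$, and its conditional mean is $O(1)$.

Repeat the proof of (a) with this conditional mean in place of $Pb$, using zero in its place when Lemma 3 or $\mathcal G$ fails. A variance is at most the second moment about any point, so (c) follows. □

## Appendix E: Lower bounds

*Proof of Theorem 3* We bound $\mathcal R$ below by each term separately. Every pair $P,Q$ used satisfies (2) with $B=2$. Let $W(x)$ be the total weight on copies of a point $x$. If $Q$ has finite support, averaging over queries with independent random signs gives
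$$\sum_x\mathbb E\big(W(x)-P(x)\big)^2\le\mathcal R.\tag{15}$$
Several constructions are supported on the unit vectors $e_1,\dots,e_d$, with the remaining mass at the origin. On this support every positive ratio is log-linear. When parameters are random, expectations include them, and the expected answer is within $\sqrt{\mathcal R}$ of the expected true answer.

*The terms $1/n$ and $1/m$.* Let $Q$ be uniform on $\{0,e_1\}$ and let $P(e_1)=\frac12\pm\frac1{8\sqrt n}$. Le Cam's two-point method gives $\mathcal R\gtrsim1/n$. Next let $P=Q$ be uniform on $4m$ points. At least $2m$ of them are absent from $E$, so (15) gives $\mathcal R\ge1/(8m)$.

*The privacy terms.* Let $\mu=\frac14\min\{1/d,1/(n\epsilon)\}$. Take $Q(e_j)=\mu$ and $P(e_j)=\mu(1+s_j/2)$, with independent random signs $s_j$.

Flipping $s_j$ moves mass $\mu$ in the law of each private record. As a function of one record, the probability of an output event varies by a factor of at most $e^\epsilon$. So changing the law of that record multiplies the probability by at most $1+\mu(e^\epsilon-1)$. Over all $n$ records the factor is at most $e^\eta$, where $\eta=2n\epsilon\mu\le1/2$. Given $E$, the output and the other signs, the conditional mean of $s_j$ therefore has magnitude at most $\eta/2$. The query $b=\sum_js_j1_{\{e_j\}}$ gives
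$$\frac{d\mu}2-\sqrt{\mathcal R}\le\frac\eta2\sum_j\mathbb E|W(e_j)|.$$
By (15) the sum is at most $d\mu+\sqrt{d\mathcal R}$, and hence $\sqrt{\mathcal R}\gtrsim\min\{1,\sqrt d/(n\epsilon)\}$. For nonnegative weights the sum is the expected answer to a query, so it is at most $d\mu+\sqrt{\mathcal R}$. Then $\sqrt{\mathcal R}\ge d\mu/5$. Since $\epsilon\le1$, this also supplies the term $d^2/n^2$ for nonnegative weights.

*The term $d^2/m^2$ for nonnegative weights.* Let $\mu=\frac1{16}\min\{1/d,1/m\}$, and take $P(e_j)=\mu$ and $Q(e_j)=\mu(1+s_j/2)$. If $W(e_j)>0$ then $e_j\in E$. In that case the likelihood ratio of $s_j=1$ to $s_j=-1$ is at least $3(1-2\mu)^{2m}\ge9/4$, so the conditional mean of $s_j$ exceeds $1/3$. The same query now has expected true answer zero, and expected answer at least $(d\mu-\sqrt{\mathcal R})/3$. Thus $\sqrt{\mathcal R}\ge d\mu/4$.

For the last two bounds we may take $d$ large, since otherwise they follow from $\mathcal R\gtrsim\nu$. Let $k=\lceil\sqrt{\log d}\rceil$. Both $d^{2/k}$ and $\Gamma=(k+1)(2k)^k$ are $d^{o(1)}$.

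*The term $d^2/m^2$ for signed weights.* We use moment matching, in the spirit of lower bounds for estimating unseen elements (Wu and Yang 2019). Let $\mu=\min\{1/(4d),d^{-2/k}/(8m)\}$. Take $P(e_j)=\mu$ and $Q(e_j)=u_j\mu$, where the $u_j$ are independent and uniform on $k+1$ equally spaced points from $1/2$ to $1$. Lagrange interpolation gives a function $\omega$ on these points, with $|\omega|\le\Gamma$, such that $\mathbb E[\omega(u)f(u)]=f(0)$ for all polynomials $f$ of degree at most $k$.

Fix $j$ and the other parameters, and take $u_j=1$ as the reference law. The likelihood ratio of $E$ under $u_j=u$ is
$$\mathcal L(u)=\prod_{y\in E}\big(1+(u-1)\xi(y)\big)=\sum_i(u-1)^iY_i,$$
where $\xi(e_j)=1$, $\xi(0)=-\mu/Q(0)$, and $\xi=0$ elsewhere. Under the reference law $\xi$ has mean zero and second moment at most $2\mu$. So the coefficients $Y_i$ are orthogonal, and $\mathbb EY_i^2\le(4m\mu)^i\le(d^{-2/k}/2)^i$.

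The terms with $i\le k$ cancel in $\mathbb E_u[\omega(u)\mathcal L(u)]-\mathcal L(0)$. This difference therefore has $L^2$ norm at most $2\Gamma/d$. Moreover $\mathcal L(0)W(e_j)=0$, since the first factor vanishes when $e_j\in E$ and the second vanishes otherwise. By the Cauchy–Schwarz inequality,
$$|\mathbb E\,\omega(u_j)W(e_j)|\le(2\Gamma/d)(\mu+\sqrt{\mathcal R}).$$
The query $b=\Gamma^{-1}\sum_j\omega(u_j)1_{\{e_j\}}$ has expected true answer $d\mu/\Gamma$. Hence $3\sqrt{\mathcal R}\ge\mu(d/\Gamma-2)$, which is at least $d^{-o(1)}\min\{1,d/m\}$.

*The term $d^2/n^2$ for signed weights.* Let $r=\lceil d^{2/k}\rceil$, and form $M=\min\{n,\lfloor d/(kr+1)\rfloor\}$ blocks of records. Each block has its own $kr+1$ coordinates, which are zero outside the block. They consist of an indicator and a $k\times r$ array of signs $x_{i,l}$. Under both $P$ and $Q$ each block has mass $1/n$, and the remaining mass is at the origin. Under $Q$ the signs are uniform.

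Independently for each block, draw uniform $I\in\{1,\dots,r\}^k$ and $s\in\{\pm1\}^k$. On that block let
$$w=w_{I,s}=\prod_{i\le k}\Big(1+\frac{s_ix_{i,I_i}}{2k}\Big),\qquad b=\Big(\prod_is_i\Big)\chi_I,\qquad\text{where }\chi_I=\prod_ix_{i,I_i}.$$
The true answer is $(M/n)(2k)^{-k}$.

Fix one block and the parameters of the others. Let $\mathbb E_0$ refer to the pair with $w=1$ on this block. For that pair $P\chi_I=0$, so $\mathbb E_0W(\chi_I)^2\le\mathcal R$. The block contributes $r^{-k}\sum_I\mathbb E_0[W(\chi_I)f_I]$ to the expected answer, where
$$f_I=\mathbb E_s\Big[\prod_is_i\prod_{x\in D\cap\text{block}}w_{I,s}(x)\Big].$$
Condition on $E$, on which private records fall in the block, and on all other private records. Let $t$ be the number that fall in the block. The $f_I$ are bounded by $2^t$. They are also orthogonal: if $I_i\ne I'_i$, then flipping entry $(i,I_i)$ in all $t$ records negates $f_I$ and preserves $f_{I'}$.

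By privacy, the density of these $t$ records given the output is at most $e^t$ relative to the uniform law. Bessel's inequality then gives
$$\sum_I\mathbb E_0[f_I\mid\text{output and conditioning}]^2\le(4e)^t.$$
Since $t$ is binomial with mean one, $\mathbb E(4e)^t\le e^{10}$. By the Cauchy–Schwarz inequality the block contributes at most $e^5\sqrt{\mathcal R}\,r^{-k/2}\le e^5\sqrt{\mathcal R}/d$. Summing over the $M\le d$ blocks gives
$$(1+e^5)\sqrt{\mathcal R}\ge(M/n)(2k)^{-k}\ge d^{-o(1)}\min\{1,d/n\}.\qquad\square$$
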